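\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Sharp Condition Number Threshold for Dimension-Free Rank Identification with Schatten-$p$ Regularized Strongly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Wang and Yang showed that a reweighted nuclear norm method for Schatten-$p$ regularization, $0<p<1$, identifies the rank of a critical point in finitely many iterations. We ask how far any algorithm can make this guarantee quantitative. The loss is smooth and strongly convex on $\R^{m\times n}$, $m\le n$, with condition number $\kappa$, and is accessed through a local oracle. In normalized units, the initial level set lies in the ball $\|X\|_F^2\le r$. The task is to name the rank of some critical point in that level set. We prove that a number of oracle calls independent of $m$ and $n$ suffices for every $r$ if and only if
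\[
\kappa\le\kappa_*(p):=\frac{1-p}{(2-p)(p/2)^{1/(2-p)}-p/2}.
\]
For example, $\kappa_*(1/2)\approx1.448$. For fixed $p$ and $\kappa>\kappa_*(p)$, and all sufficiently large $r\le m$, the optimal number of calls is $r^{\Theta(rm)}$. The lower bound holds for randomized algorithms that see derivatives of all orders. The upper bounds are attained by deterministic first-order methods. In contrast, support identification in the analogous vector problem takes $O(r)$ calls for every fixed $\kappa<2/p$, and $\kappa_*(p)<2/p$.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Schatten-$p$ norm, rank identification, oracle complexity, condition number, reweighted nuclear norm}

\section{Introduction}
This paper is about the low-rank regularized problem
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{X\in\R^{m\times n}}F(X):=f(X)+\lambda\sum_{i=1}^m\sigma_i(X)^p,
\end{equation}
where $m\le n$, $0<p<1$, $\lambda>0$, and $\nabla f$ is $L_f$-Lipschitz. We measure $X$ in units of $(2\lambda(1-p)/L_f)^{1/(2-p)}$ and rescale $F$. This gives, without loss of generality,
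\begin{equation}\label{eq:units}
L_f=1,\qquad \lambda=\frac1{2(1-p)} .
\end{equation}
In these units, every nonzero singular value of a global minimizer is at least one.

Wang, Wang and Yang \cite{WWY} introduced an extrapolated reweighted nuclear norm method for \eqref{P}, called EIRNRI. They proved that its iterates eventually have the rank of its cluster points, which are critical. Their result needs no nondegeneracy assumption, and it gives no bound on the number of iterations. They suggest switching to a fixed-rank solver once the rank has been identified. To do so safely, one must know when this has happened.

There is reason to hope for a good bound. The infinite slope of $t^p$ at zero puts an energy barrier between different ranks. Moreover, the answer is a single integer, and any critical point reachable by descent may supply it. We show that the barrier does yield a uniform bound for a suitable algorithm. However, the best possible bound becomes exponential in the matrix size as soon as the condition number of $f$ exceeds an explicit constant.

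The constant comes from the scalar problem $\min_{t\ge0}\{t^2/2+\lambda t^p-zt\}$. It has a positive global minimizer when $z\ge a$ and a positive critical point when $z\ge b$, where
\begin{equation}\label{eq:ab}
a=\frac{2-p}{2(1-p)},\qquad \hat t=\Big(\frac p2\Big)^{1/(2-p)},\qquad b=2a\hat t,\qquad \gamma:=a-b .
\end{equation}
Informally, the singular values of $X-\nabla f(X)$ that a good solution uses lie above $a$. A loss of rank can be forced only if the unused ones lie below $b$. Singular vectors can rotate at no cost across a gap of size at most $1-1/\kappa$. The transition therefore occurs at $1-1/\kappa=\gamma$, that is, at
\[
\kappa_*(p)=\frac1{1-\gamma},
\]
which is the expression in the abstract.

\subsection{Related Work}
\textbf{Identification and its complexity.} The closest earlier result is \cite[Theorem 3.4]{WWY}. For the nuclear norm, rank identification is studied in \cite{LLTT}. Iteration bounds for identification appear in \cite{LFP,NSH,QL}. In particular, Nutini, Schmidt and Hare \cite{NSH} introduced active-set complexity and bounded it for the proximal gradient method with a strongly convex loss and a separable convex regularizer. Their bound depends on a nondegeneracy margin of the unknown solution. We are not aware of an earlier margin-free bound, or of a lower bound for all algorithms, for rank identification in \eqref{P}.

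\textbf{Thresholding and conditioning.} The scalar constants in \eqref{eq:ab} are known. The number $a$ is the threshold of the $\ell_p$ proximal map \cite{MS}, and $\hat t$ is the second-order lower bound of Chen, Xu and Ye \cite{CXY} for nonzero entries. Singular value bounds and reweighted methods for \eqref{P} are developed in \cite{LZ}. Sharp conditions on $\kappa$ are known for restricted optimality of thresholding methods \cite{LB} and for the landscape of the factored matrix LASSO \cite{MZ}. Those results concern a given family of methods or a given formulation. Our threshold concerns all oracle algorithms.

\textbf{Oracle lower bounds.} Hiding a perturbation in one of many disjoint regions goes back to Nemirovski and Yudin \cite{NY}. Hidden paths give lower bounds for approximate stationarity \cite{Vav,HZ}. We use both ideas. Here, however, the loss must stay well conditioned, and the perturbation must remove \emph{every} critical point of one rank from a level set.

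We use the following notion of complexity.

\begin{definition}[Rank identification complexity]\label{def:N}
Assume \eqref{eq:units}. Let $\kappa\ge1$, $\eta\ge0$, and let $r\ge2$ be an integer. A \emph{$(\kappa,r,\eta)$-instance} is a pair $(f,X^0)$ such that $f$ is $C^2$, $\kappa^{-1}I\preceq\nabla^2f\preceq I$, and
\[
\mathcal L:=\{X\mid F(X)\le F(X^0)+\eta\}\subset\{X\mid\|X\|_F^2\le r\}.
\]
An integer is an \emph{admissible rank} if it is the rank of a critical point of $F$ in $\mathcal L$. An oracle call at $X$ returns the germ of $f$ at $X$, and hence its value and all existing derivatives. Let $\mathcal N_{m,n}(\kappa,r,\eta)$ be the least $N$ such that some randomized algorithm, given $X^0$ and $N$ calls, outputs an admissible rank with probability at least $2/3$ on every $(\kappa,r,\eta)$-instance.
\end{definition}

The parameter $r$ quantifies the level-boundedness assumed in \cite{WWY}, and it bounds the rank of every global minimizer. The slack $\eta$ accommodates methods that decrease a smoothed objective. Only oracle calls are counted.

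\subsection{Contribution}
Our results are as follows.
\begin{itemize}
\item For $\kappa>\kappa_*(p)$, there are positive $c,C,r_0,\eta_0$, depending only on $p$ and $\kappa$, such that
\[
r^{crm}\le\mathcal N_{m,n}(\kappa,r,\eta)\le r^{Crm}\qquad(r_0\le r\le m\le n,\ \ 0\le\eta\le\eta_0).
\]
See Theorems \ref{thm:net} and \ref{thm:lower}. The upper bound is an exhaustive search for a nearly global minimizer, so naming the rank of any critical point in $\mathcal L$ is essentially as costly as that search.

\item For $\kappa\le\kappa_*(p)$, we have $\mathcal N_{m,n}(\kappa,r,\eta)\le r^{Cr^7}$ with $C$ depending only on $p$ (Theorem \ref{thm:free}). The threshold is therefore exact, endpoint included. We do not claim that this dependence on $r$ is optimal. For fixed $\kappa<3/(3-\gamma)$, it improves to $O(r)$ (Proposition \ref{prop:linear}).

\item For the vector $\ell_p$ problem and fixed $\kappa<2/p$, support identification takes $O(r)$ calls (Proposition \ref{prop:linear}). For every $p\in(0,1)$, the interval $\kappa_*(p)<\kappa<2/p$ is nonempty, and on it rank identification is exponentially harder than support identification.
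\end{itemize}

\subsection{Notation and Preliminaries}
We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Singular values are nonincreasing, with $\sigma_i=0$ for $i>m$. We use the inequalities of von Neumann, Weyl and Mirsky \cite{HJ}:
\begin{gather*}
\ip XY\le\sum_i\sigma_i(X)\sigma_i(Y),\qquad \sigma_{i+q}(X+Y)\le\sigma_i(X)+\sigma_{q+1}(Y),\\
\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2 .
\end{gather*}
Set
\[
g(t)=\tfrac12t^2+\lambda t^p,\quad G(X)=\sum_ig(\sigma_i(X)),\quad h(X)=\tfrac12\|X\|_F^2-f(X),\quad d=1-\tfrac1\kappa .
\]
Then $F=G-h$. The loss is $1$-smooth and $\kappa^{-1}$-strongly convex exactly when $h$ is convex with $d$-Lipschitz gradient. In that case
\begin{equation}\label{eq:breg}
\tfrac12\|\nabla h(Y)-\nabla h(X)\|_F^2\le h(Y)-h(X)-\ip{\nabla h(X)}{Y-X}\le\tfrac d2\|Y-X\|_F^2 .
\end{equation}

As in \cite{WWY}, $X$ is \emph{critical} if $0$ lies in the limiting subdifferential $\partial F(X)$. Let $X=\sum_{i\le j}\sigma_iu_iv_i^\top$ be a thin SVD, with $j=\Rank(X)$. By the formula of Lewis and Sendov \cite{LS}, for $f\in C^1$ the matrix $X$ is critical if and only if
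\begin{equation}\label{eq:crit}
\nabla h(X)v_i=g'(\sigma_i)u_i,\qquad\nabla h(X)^\top u_i=g'(\sigma_i)v_i\qquad(i\le j).
\end{equation}

\begin{lemma}\label{lem:scalar}
We have $g(t)\ge at$ for $t\ge0$, with equality only at $0$ and $1$, and $g'(1)=a$. The function $g'$ is strictly convex on $(0,\infty)$, with minimum $b$ at $\hat t<1$. Moreover $0<\gamma<g''(1)=1-p/2$, so $1<\kappa_*(p)<2/p$.
\end{lemma}
\begin{proof}
Use $(g(t)/t)'=(1-t^{p-2})/2$, the increasing function $g''(t)=1-\frac p2t^{p-2}$, and $\gamma=\int_{\hat t}^1g''$.
\end{proof}

Let $\hat g(t)=at$ on $[0,1]$ and $\hat g=g$ on $[1,\infty)$. Put $\hat G(X)=\sum_i\hat g(\sigma_i(X))$ and $\hat F=\hat G-h\le F$. For $z\ge0$, let $g^*(z)=\max_{t\ge0}\{zt-g(t)\}$. The largest maximizer is $0$ if $z<a$. Otherwise it is the solution $t\ge1$ of $g'(t)=z$. Applying this scalar map to the singular values of $Z$ defines the thresholding operator $\mathcal T(Z)$ \cite{MS}. The nonzero singular values of $\mathcal T(Z)$ are at least one.

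\section{A Truncated Reweighted Nuclear Norm Algorithm with Locked Rank}
In this section and the next, $(f,X^0)$ is a $(\kappa,r,\eta)$-instance, with $\eta\ge0$ arbitrary. We describe starting points from which a reweighted nuclear norm iteration never changes rank.

\subsection{The Thresholding Step}
Write $X^\sharp=\mathcal T(\nabla h(X))$ for the proximal gradient step.

\begin{lemma}\label{lem:prox}
Let $\sigma_i=\sigma_i(X)$ and $z_i=\sigma_i(\nabla h(X))$.
\begin{itemize}
\item[(i)] $F(X^\sharp)\le\hat F(Y)+\frac12\|Y-X\|_F^2$ for every $Y$.
\item[(ii)] With every term on the right nonnegative,
\[
F(X)-F(X^\sharp)\ge\sum_i\big[g(\sigma_i)-z_i\sigma_i+g^*(z_i)\big]+\tfrac12\|\nabla h(X^\sharp)-\nabla h(X)\|_F^2 .
\]
\item[(iii)] A global minimizer $Y$ satisfies $\Rank(Y)\le\|Y\|_*\le r$ and $\|\nabla h(Y)\|_2\le\sqrt r+a$. Also $F(X^0)-F(Y)\le C_pr$, where $C_p$ depends only on $p$.
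\end{itemize}
\end{lemma}
\begin{proof}
Put $Z=\nabla h(X)$. By construction, $G(X^\sharp)-\ip Z{X^\sharp}=-\sum_ig^*(z_i)$. The inequality $\hat g(t)\ge zt-g^*(z)$ holds at $t=0$ and for $t\ge1$, hence for all $t\ge0$. Von Neumann's inequality gives $G(X^\sharp)-\ip Z{X^\sharp}\le\hat G(Y)-\ip ZY$. By convexity of $h$,
\[
F(X^\sharp)\le\hat G(Y)-h(X)-\ip Z{Y-X},
\]
and (i) follows from \eqref{eq:breg}. For (ii), combine $G(X)-\ip ZX\ge\sum_i[g(\sigma_i)-z_i\sigma_i]$ with the left inequality of \eqref{eq:breg}.

At $X=Y$, every bracket in (ii) vanishes. So for each $i$, either $\sigma_i=0$ and $z_i\le a$, or $\sigma_i\ge1$ and $z_i=g'(\sigma_i)\le\sigma_i+a$. Since $\|Y\|_F^2\le r$, the first claims of (iii) follow. Increasing $\sigma_1(Y)$ by $2\sqrt r$ gives a matrix outside $\mathcal L$. By convexity of $h$, its objective value is at most $F(Y)+g(3\sqrt r)+2\sqrt r(\sqrt r+a)$. This proves the last claim.
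\end{proof}

\subsection{Locking the Rank}
\begin{definition}
A matrix $X$ of rank $j\ge1$ is \emph{locked} if $\sigma_j(X)\ge\hat t$ and
\[
\Rank(Y)=j,\quad\sigma_j(Y)\ge\hat t,\quad F(Y)\le F(X)\quad\Longrightarrow\quad\sigma_j(\nabla h(Y))\ge b .
\]
The zero matrix is also called locked.
\end{definition}

Algorithm \ref{alg:trunc} is the basic reweighted step of \cite{LZ,WWY}, with no smoothing on the first $j$ singular values and infinite weights on the others.

\begin{algorithm}[htbp]
\caption{Truncated reweighted nuclear norm iteration}\label{alg:trunc}
\begin{algorithmic}[1]
\REQUIRE A locked matrix $W^0$ of rank $j$ with $F(W^0)\le F(X^0)$.
\FOR{$k=0,1,\dots$}
\STATE Compute an SVD $\nabla h(W^k)=\sum_iz_iu_iv_i^\top$.
\STATE Set $w_i=\lambda p\,\sigma_i(W^k)^{p-1}$ for $i\le j$, and $W^{k+1}=\sum_{i\le j}(z_i-w_i)u_iv_i^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:lock}
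All iterates and cluster points of Algorithm \ref{alg:trunc} have rank $j$ and objective value at most $F(X^0)$. Every cluster point is critical. In particular, $j$ is admissible.
\end{proposition}
\begin{proof}
The case $j=0$ is trivial. Suppose that $W^k$ has rank $j$, $\sigma_j(W^k)\ge\hat t$ and $F(W^k)\le F(W^0)$. The numbers $z_i-w_i$ are nonincreasing, and $z_j-w_j\ge b-\lambda p\hat t^{\,p-1}=\hat t$. So they are the nonzero singular values of $W^{k+1}$. Von Neumann's inequality, the concavity of $t^p$, and \eqref{eq:breg} give
\[
F(W^k)-F(W^{k+1})\ge\tfrac12\sum_i\big(\sigma_i(W^{k+1})-\sigma_i(W^k)\big)^2+\tfrac12\|\nabla h(W^{k+1})-\nabla h(W^k)\|_F^2 .
\]
By induction, these conclusions hold for all $k$. The iterates stay in the compact set $\mathcal L$, so the right side tends to zero. The singular vectors of $W^{k+1}$ satisfy $\nabla h(W^k)v_i=(\sigma_i(W^{k+1})+w_i)u_i$ and the transposed relation. Passing to the limit along a subsequence gives \eqref{eq:crit} at any cluster point.
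\end{proof}

\begin{lemma}\label{lem:near}
If $F(X^\sharp)<\min F+\gamma\hat t$, then $X^\sharp$ is locked.
\end{lemma}
\begin{proof}
If $\sigma_j(Y)\ge\hat t$ and $\sigma_j(\nabla h(Y))<b$, then Lemma \ref{lem:prox}(ii) and $g(t)\ge at$ give $F(Y)-\min F\ge(a-b)\hat t$. Hence $F(Y)>F(X^\sharp)$.
\end{proof}

\section{Upper Complexity Bounds}
We say that an algorithm \emph{locks the rank} if it is deterministic, uses only values and gradients of $f$, and returns a locked matrix with objective value at most $F(X^0)$. By Proposition \ref{prop:lock}, its number of calls bounds $\mathcal N_{m,n}$ from above.

Our searches generate a list of matrices $X$ that includes $X^0$, and return the matrix $X^\sharp$ of least objective value. By Lemma \ref{lem:near}, it suffices that one member of the list has $F(X^\sharp)\le\min F+\gamma\hat t/2$.

\subsection{Arbitrary Condition Numbers}
\begin{theorem}\label{thm:net}
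For every $\kappa\ge1$, the rank can be locked with $r^{Crm}$ calls, where $C$ depends only on $p$ and $\kappa$.
\end{theorem}
\begin{proof}
Let $Y=\sum_i\sigma_iu_iv_i^\top$ be a thin SVD of a global minimizer. Let $B\in\R^{m\times r}$ have columns $(\sigma_i/g'(\sigma_i))^{1/2}u_i$, padded with zeros. Then $\|B\|_2\le1$, and \eqref{eq:crit} gives $Y=BB^\top\nabla h(Y)$.

The spectral unit ball of $\R^{m\times r}$ has a spectral-norm $\tau$-net of size at most $(3/\tau)^{rm}$. For each $\tilde B$ in the net, iterate $X\mapsto\tilde B\tilde B^\top\nabla h(X)$ from $0$. This map is a contraction with factor $d$. If $\|\tilde B-B\|_2\le\tau$, it moves $Y$ by at most $2\tau\sqrt r(\sqrt r+a)$ in Frobenius norm. The $k$th iterate is then within
\[
d^k\sqrt r+2\kappa\tau\sqrt r(\sqrt r+a)
\]
of $Y$. Take $\tau$ to be a small multiple of $1/r$ and $k$ a large multiple of $\log r$, so that this distance is at most $(\gamma\hat t)^{1/2}$. Lemma \ref{lem:prox}(i) finishes the proof.
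\end{proof}

\subsection{A Dimension-Free Bound up to the Threshold}
The next inequality produces the exact constant.

\begin{lemma}[Compression inequality]\label{lem:compress}
Let $P$ and $Q$ be orthogonal projections on $\R^m$ and $\R^n$, with complements $P^\perp$ and $Q^\perp$. For every $Y$,
\[
\hat G(Y)\ge\hat G(PYQ)+b\|P^\perp YQ^\perp\|_*+\tfrac\gamma2\|Y-PYQ\|_F^2 .
\]
\end{lemma}
\begin{proof}
Write $\hat g(t)=bt+\frac\gamma2t^2+\chi(t)$. On $[0,1]$ we have $\chi'(t)=\gamma(1-t)\ge0$. On $[1,\infty)$ we have $\chi'(1)=0$ and $\chi''=g''-\gamma>0$. So $\chi$ is nondecreasing. Since $\sigma_i(PYQ)\le\sigma_i(Y)$, compression does not increase $\sum_i\chi(\sigma_i)$. Next,
\[
\|Y\|_F^2=\|PYQ\|_F^2+\|Y-PYQ\|_F^2 .
\]
Finally, $PYQ+P^\perp YQ^\perp$ is the average of $Y$ and $(P-P^\perp)Y(Q-Q^\perp)$. Hence $\|Y\|_*\ge\|PYQ\|_*+\|P^\perp YQ^\perp\|_*$. Combining these three facts proves the lemma.
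\end{proof}

Algorithm \ref{alg:search} grows two subspaces and tries all coordinates of a factored solution in them. Growing subspaces from gradients and enumerating a small sketch are familiar devices \cite{SGS,RSW}. For $\tau\in(0,\frac12]$, set
\[
q=\lceil9r/\tau^2\rceil,\qquad K=\lceil2r/\tau^2\rceil,\qquad M=2K(r+q).
\]
Let $\mathcal G$ be the set of integer multiples of $\tau/\sqrt{Mr}$ in $[-\sqrt r,\sqrt r]$.

\begin{algorithm}[htbp]
\caption{One branch of the subspace search}\label{alg:search}
\begin{algorithmic}[1]
\STATE Set $S_0=\{0\}\subset\R^m$, $T_0=\{0\}\subset\R^n$, $A_0=0\in\R^{m\times r}$, $B_0=0\in\R^{n\times r}$.
\FOR{$k=0,\dots,K-1$}
\STATE Add $Y_k=A_kB_k^\top$ to the list and compute $Z_k=\nabla h(Y_k)$.
\STATE Let $S_{k+1}$ be spanned by $S_k$, the columns of $Z_kB_k$, and the leading $\min\{m,r+2q\}$ left singular vectors of $Z_k$.
\STATE Let $T_{k+1}$ be spanned by $T_k$ and the columns of $Z_k^\top A_k$.
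\STATE Choose an orthonormal basis $\{u\}$ of $S_{k+1}\cap S_k^\perp$. For each $u$, branch over $x_u\in\mathcal G^r$. Set $A_{k+1}=A_k+\sum_uux_u^\top$.
\STATE Obtain $B_{k+1}$ from $B_k$ and $T_{k+1}\cap T_k^\perp$ in the same way.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
If $\kappa\le\kappa_*(p)$, the rank can be locked with $r^{Cr^7}$ calls, where $C$ depends only on $p$.
\end{theorem}
\begin{proof}
The hypothesis means $d\le\gamma$. Let $\Gamma=3\sqrt r+a$. Choose $\tau=c_p/r\le\frac12$, with $c_p$ depending only on $p$, so that
\begin{equation}\label{eq:tau}
2r\tau+6\Gamma\sqrt r\,\tau+2r\tau^2\le\gamma\hat t/2 .
\end{equation}
If $\|X\|_F\le2\sqrt r$, then $\|\nabla h(X)-\nabla h(X^0)\|_F\le3\sqrt r$, and so
\begin{equation}\label{eq:tail}
\sigma_{q+1}\big(\nabla h(X)-\nabla h(X^0)\big)\le\tau .
\end{equation}
One oracle call decides between two cases.

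\textbf{Case 1: $\sigma_{r+q}(\nabla h(X^0))\ge b+\tau$.} By \eqref{eq:tail} and Weyl's inequality, $\sigma_r(\nabla h(X))\ge b$ on $\mathcal L$. The matrix $(X^0)^\sharp$ lies in $\mathcal L$, so its rank is at most $r$. It is therefore locked.

\textbf{Case 2: $\sigma_{r+q}(\nabla h(X^0))<b+\tau$.} Now
\begin{equation}\label{eq:tail2}
\sigma_{r+2q}(\nabla h(X))<b+2\tau\qquad\text{whenever }\|X\|_F\le2\sqrt r .
\end{equation}
Run all branches of Algorithm \ref{alg:search}. The subspaces have dimension at most $M=O(r^6)$. There are thus at most $|\mathcal G|^{2Mr}=r^{O(r^7)}$ branches, each with $K=O(r^3)$ steps.

Factor a global minimizer as $Y=AB^\top$, where $A$ and $B$ have $r$ columns and $\|A\|_F^2=\|B\|_F^2=\|Y\|_*\le r$. Follow the branch in which each $x_u$ is $A^\top u$ rounded toward zero, and likewise for $B$. Let $P_k$ and $Q_k$ project onto $S_k$ and $T_k$. On this branch,
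\[
\|A_k\|_F,\ \|B_k\|_F\le\sqrt r,\qquad\|A_k-P_kA\|_F,\ \|B_k-Q_kB\|_F\le\tau .
\]
By orthogonality,
\[
\sum_{k<K}\big(\|(P_{k+1}-P_k)A\|_F^2+\|(Q_{k+1}-Q_k)B\|_F^2\big)\le2r .
\]
Fix $k<K$ for which both norms in the $k$th summand are at most $\tau$. Write
\[
P=P_k,\quad Q=Q_k,\quad\bar Y=PYQ,\quad Y'=P^\perp YQ^\perp,\quad D=Y-\bar Y .
\]
Then $\|D\|_F\le\sqrt r$ and $\|Y_k-\bar Y\|_F\le2\sqrt r\,\tau\le\sqrt r$. Hence $\|Y_k\|_F\le2\sqrt r$, and $\|Z_k\|_2\le\Gamma$ by Lemma \ref{lem:prox}(iii).

We bound $\ip{Z_k}D$ using $D=P^\perp A(QB)^\top+PA(Q^\perp B)^\top+Y'$. The columns of $Z_kB_k$ lie in $S_{k+1}$, so the first term contributes
\[
\ip{Z_kQB}{P^\perp A}\le\ip{Z_kB_k}{(P_{k+1}-P_k)A}+\Gamma\sqrt r\,\tau\le2\Gamma\sqrt r\,\tau .
\]
The second term has the same bound. For the third, split $Z_k$ into its leading $r+2q$ singular components and the rest. The leading part has columns in $S_{k+1}$, so its inner product with $Y'$ is at most $\Gamma\|(P_{k+1}-P_k)AB^\top Q^\perp\|_*\le\Gamma\sqrt r\,\tau$. By \eqref{eq:tail2}, the rest contributes at most $(b+2\tau)\|Y'\|_*$. Also $\ip{\nabla h(\bar Y)-Z_k}D\le2r\tau\le\Gamma\sqrt r\,\tau$. Since $\|Y'\|_*\le r$, we obtain
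\[
\ip{\nabla h(\bar Y)}D\le b\|Y'\|_*+2r\tau+6\Gamma\sqrt r\,\tau .
\]
Lemma \ref{lem:compress}, \eqref{eq:breg} and $d\le\gamma$ now give
\begin{align*}
\hat F(\bar Y)&\le\hat F(Y)-b\|Y'\|_*+\ip{\nabla h(\bar Y)}D-\tfrac{\gamma-d}2\|D\|_F^2\\
&\le\min F+2r\tau+6\Gamma\sqrt r\,\tau .
\end{align*}
By Lemma \ref{lem:prox}(i) and \eqref{eq:tau}, $F(Y_k^\sharp)\le\min F+\gamma\hat t/2$.
\end{proof}

\subsection{Two Cases with Linear Complexity}
The local convexity used in part (ii) below is standard in the analysis of $\ell_p$ thresholding; see, for example, \cite{ZLX}. We include that part for comparison.

\begin{proposition}\label{prop:linear}
The following hold, with constants depending only on $p$ and $\kappa$.
\begin{itemize}
\item[(i)] If $\kappa<3/(3-\gamma)$, the rank can be locked with $O(r)$ calls.
\item[(ii)] Let $F(x)=f(x)+\lambda\sum_i|x_i|^p$ on $\R^n$, with $(f,x^0)$ satisfying the vector analogue of Definition \ref{def:N}. If $\kappa<2/p$, then $O(r)$ gradient calls find the support of a critical point $x^*$ with $F(x^*)\le F(x^0)$.
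\end{itemize}
\end{proposition}
\begin{proof}
Iterate $X\mapsto X^\sharp$ from $X^0$. By Lemma \ref{lem:prox}(ii)--(iii), for any $\delta\in(0,1)$ we find within $O(r/\delta^2)$ steps a pair with
\[
X=\mathcal T(Z),\qquad\|\nabla h(X)-Z\|_F\le\delta,\qquad F(X)\le F(X^0).
\]
The same argument applies to vectors, with coordinatewise thresholding.

(i) Here $d<\gamma/3$, so $\vartheta:=2d/(\gamma-d)<1$. Take $\delta<\gamma\sqrt{1-\vartheta^2}/2$. Let $j=\Rank(X)$, $x_i=\sigma_i(X)$ and $z_i=\sigma_i(Z)$. If $X$ is not locked, there is $Y$ of rank $j$ with singular values $y_1,\dots,y_j\ge\hat t$, $F(Y)\le F(X)$ and $\sigma_j(\nabla h(Y))<b$.

Using the SVD of $Z$, put $E=\sum_{i>j}(z_i-b)_+u_iv_i^\top$. The leading $j$ singular values of $Z-E-\gamma X$ are $g'(x_i)-\gamma x_i\ge b$. Von Neumann's inequality, applied to this matrix and $Y$, yields
\begin{multline*}
G(Y)-G(X)-\ip{Z-E}{Y-X}-\tfrac\gamma2\|Y-X\|_F^2\\
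\ge\sum_{i\le j}\big[g(y_i)-g(x_i)-g'(x_i)(y_i-x_i)-\tfrac\gamma2(y_i-x_i)^2\big]\ge0 .
\end{multline*}
The last step holds because every chord of the convex function $g'$ between $t\ge\hat t$ and $x\ge1$ has slope at least $\gamma/(1-\hat t)$. Together with $F(Y)\le F(X)$ and \eqref{eq:breg}, this gives $\frac{\gamma-d}2\|Y-X\|_F\le\|E\|_F+\delta$. Therefore $\|\nabla h(Y)-Z\|_F\le\vartheta\|E\|_F+2\delta$. On the other hand, $z_j\ge a$, and Mirsky's inequality over the indices $i\ge j$ gives
\[
\|\nabla h(Y)-Z\|_F\ge(\gamma^2+\|E\|_F^2)^{1/2}\ge\vartheta\|E\|_F+\gamma\sqrt{1-\vartheta^2}.
\]
This is a contradiction.

(ii) Here $d<g''(1)$. Choose $\varrho\in(0,1)$ with $\mu:=g''(1-\varrho)-d>0$, and take $\delta<\mu\varrho/2$. Let $S$ be the support of the vector $x$ found above. Then $|x_i|\ge1$ on $S$, and the restriction of $F$ to $\R^S$ has gradient of norm at most $\delta$ at $x$. This restriction is $\mu$-strongly convex on the ball of radius $\varrho$ about $x$. Its minimizer over the ball is therefore interior, and it is the required critical point.
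\end{proof}

\section{Lower Complexity Bound}
\begin{theorem}\label{thm:lower}
Let $0<p<1$ and $\kappa>\kappa_*(p)$. There are $c,r_0,\eta_0>0$, depending only on $p$ and $\kappa$, such that
\[
\mathcal N_{m,n}(\kappa,r,\eta)\ge r^{crm}\qquad\text{for }r_0\le r\le m\le n\text{ and }0\le\eta\le\eta_0 .
\]
The bound also holds when the losses are required to be $C^\infty$.
\end{theorem}

We construct losses for which $F$ is almost constant on a large set of matrices of rank $s+1$. A very small slope leaves critical points only over one hidden location. In a second family of losses, one singular value cannot be stationary at that location, so rank $s+1$ is no longer admissible. We specify $h$ through its convex conjugate, as in Toland duality \cite{Tol}. This fixes the form of $\nabla h$ everywhere and lets us examine all critical points.

\subsection{Scalar Functions and Constants}
For $\alpha\in[\frac12,1]$, let $g_\alpha(t)=\frac\alpha2t^2+\lambda t^p$. The strictly convex function $g_\alpha'$ has minimum $b_\alpha\in(0,b]$, attained at some $\hat t_\alpha<1$. For $z\ge b_\alpha$, let $t_\alpha^-(z)\le t_\alpha^+(z)$ be the roots of $g_\alpha'(t)=z$. Define
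\[
e_\alpha(z)=\max_{t\ge\hat t_\alpha}\{zt-g_\alpha(t)\}\qquad(z\in\R).
\]
The maximizer is unique, so $e_\alpha$ is convex and $C^1$. It satisfies $e_\alpha'=t_\alpha^+$ on $[b_\alpha,\infty)$. Taking $t=1$ shows that $e_\alpha(z)\ge z-a$.

For $z\ge b_\alpha$, the quantity $g_\alpha(t)-zt+e_\alpha(z)$ vanishes at $t=t_\alpha^+(z)$. Denote its value at $t=t_\alpha^-(z)$ by $\beta_\alpha(z)$. Then $\beta_\alpha$ is continuous, $\beta_\alpha(b_\alpha)=0$, and $\beta_\alpha'=t_\alpha^+-t_\alpha^->0$ on $(b_\alpha,\infty)$.

The hypothesis $\kappa>\kappa_*(p)$ means $d>\gamma$. We may therefore fix $d'\in(\gamma,d)$, $a'>a$, $b'\in(0,b)$ and $\theta\in(0,b')$ such that
\[
\nu:=\big((a'-b')^2+4\theta^2\big)^{-1/2}-1/d'>0 .
\]
The matrix $\left(\begin{smallmatrix}a'&\xi\\ \xi&b'\end{smallmatrix}\right)$ has eigenvalues
\[
\mu_\pm(\xi)=\tfrac12\Big(a'+b'\pm\sqrt{(a'-b')^2+4\xi^2}\Big).
\]
For $0\le\xi\le\theta$, they satisfy $0<\mu_-\le b'$ and $a'\le\mu_+\le a'+\theta$. Put $R(\xi)=\xi^2/d'-e_1(\mu_+(\xi))$. Since $e_1'(\mu_+)\ge1$, we have $R'(\xi)\le-2\nu\xi$, and hence
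\begin{equation}\label{eq:R}
R(\xi)-R(\theta)\ge\nu(\theta^2-\xi^2)\qquad(0\le\xi\le\theta).
\end{equation}
Next fix
\[
a<a_0<\bar z<a',\qquad\Lambda\ge\max\Big\{\frac2d,\ \frac{\bar z}{\bar z-a_0}\Big\},\qquad\alpha=1-\frac1\Lambda,
\]
and choose $\eta_0>0$ with
\begin{equation}\label{eq:eta}
3\eta_0<\min\big\{a_0-a,\ \beta_\alpha(a_0),\ 3\nu\theta^2/4,\ \theta^2/16\big\}.
\end{equation}
A large radius $\rho$ will be fixed in Lemma \ref{lem:valid}. All these constants depend only on $p$ and $\kappa$.

\subsection{The Hard Instances}
Let $s$ be a large integer with $\ell:=m-2s-1\ge s$, and let
\[
\mathcal K=\{y\in\R^{\ell\times s}\mid\|y\|_2\le\theta/4\}.
\]
Unless stated otherwise, distances and balls refer to the Frobenius norm.

\textbf{Separated centers.} A standard Gaussian $\ell\times s$ matrix has expected spectral norm at most $\sqrt\ell+\sqrt s$ \cite{DS}. Its norm is thus at most $4\sqrt\ell$ with probability at least $\frac12$. Its density is at most $(2\pi)^{-\ell s/2}$, and the Frobenius unit ball has volume at most $(2\pi\mathrm e/(\ell s))^{\ell s/2}$. So the volume ratio of the spectral and Frobenius unit balls is at least $\frac12(\sqrt s/7)^{\ell s}$.

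Take a maximal $4\rho$-separated subset $\{0,c_1,\dots,c_J\}$ of $\frac12\mathcal K$. The balls of radius $4\rho$ about its points cover $\frac12\mathcal K$, so
\begin{equation}\label{eq:J}
J+1\ge\frac12\Big(\frac{\theta\sqrt s}{224\rho}\Big)^{\ell s}.
\end{equation}

\textbf{Hidden slopes.} Given two points of an open convex set $O$, there is a smooth diffeomorphism that maps one to the other and is the identity outside a compact subset of $O$. One can take the time-one flow of a constant vector field cut off near the segment between the points. This is the homogeneity lemma \cite{Mil}. Composing a function with such a map \emph{moves its critical point within $O$}.

Fix a number $N$ of oracle calls. Choose an open ball $\mathcal B_\varnothing\subset\operatorname{int}\mathcal K$ that meets no line through two of the $c_j$. For words $w$ over $\{1,\dots,J\}$ of length at most $N$, choose open balls $\mathcal B_w$ with centers $o_w$, such that $\mathcal B_{w1},\dots,\mathcal B_{wJ}$ are disjoint subsets of $\mathcal B_w$.

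For $|w|=N$, the segments $[o_w,c_j]$ meet only at $o_w$. They therefore have open convex neighborhoods $O_{w,j}\subset\operatorname{int}\mathcal K$ such that the $J$ sets $O_{w,j}\setminus\mathcal B_w$ are disjoint. Define functions on $\R^{\ell\times s}$ as follows.
\begin{itemize}
\item Obtain $\psi_\varnothing$ from $\|y\|_F^2$ by moving its critical point to $o_\varnothing$ within $\operatorname{int}\mathcal K$.
\item Obtain $\psi_{wi}$ from $\psi_w$ by moving its critical point to $o_{wi}$ within $\mathcal B_w$.
\item For $|w|=N$, obtain $\psi_{w,j}$ from $\psi_w$ by moving its critical point to $c_j$ within $O_{w,j}$.
\end{itemize}
Each of these finitely many functions is smooth and nonnegative, and equals $\|y\|_F^2$ outside a compact subset of $\operatorname{int}\mathcal K$. Each has exactly one critical point, which is a nondegenerate minimum. So there is $\rho_0\in(0,\rho)$ such that, for all $w$ and $j$,
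\begin{equation}\label{eq:radial}
\ip{\nabla\psi_{w,j}(y)}{y-c_j}>0\qquad\text{if }0<\|y-c_j\|_F\le\rho_0 .
\end{equation}
Define the $C^2$ functions
\[
\zeta_j(y)=a_0-(a_0-b_\alpha+\omega)\big(1-\|y-c_j\|_F^2/\rho^2\big)_+^3 .
\]
Here $\omega\in(0,b_\alpha)$ is so small that $\zeta_j(y)>b_\alpha$ whenever $\|y-c_j\|_F\ge\rho_0$. Note that $0<\zeta_j\le a_0$, $\zeta_j(c_j)<b_\alpha$ and $\zeta_j(0)=a_0$.

\textbf{The losses.} Let $\mathcal C$ be the set of pairs $(z,V)$ with $z\in[0,\bar z]$, $V\in\R^{(s+\ell)\times s}$ and $\|V\|_2\le\theta$. Write $V_1$ for the first $s$ rows of $V$ and $y$ for the last $\ell$ rows. Define
\[
Z(z,V)=\begin{pmatrix}z&0&0\\0&a'I_s&V^\top\\0&V&b'I_{s+\ell}\end{pmatrix},
\]
padded with $n-m$ zero columns. Let $\xi_1,\dots,\xi_s$ be the singular values of $V$. The square matrix displayed is positive semidefinite. Its eigenvalues are $z,\mu_+(\xi_1),\dots,\mu_+(\xi_s)$, together with $m-s-1$ numbers in $(0,b']$.

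For a pair of functions $(\zeta,\psi)$ and $\varepsilon\ge0$, set
\begin{align}
H(z,V)&=\tfrac\Lambda2(z-\zeta(y))^2+e_\alpha(\zeta(y))+\tfrac1{d'}\|V\|_F^2-sR(\theta)\notag\\
&\qquad+\dist(y,\mathcal K)^2+\varepsilon\psi(y),\notag\\
h(X)&=\max_{(z,V)\in\mathcal C}\big\{\ip{Z(z,V)}X-H(z,V)\big\},\label{eq:h}
\end{align}
and let $f=\frac12\|\cdot\|_F^2-h$. Write $f_w$ for the loss with $\zeta\equiv a_0$ and $\psi=\psi_w$. Write $f_{w,j}$ for the loss with $\zeta=\zeta_j$ and $\psi=\psi_{w,j}$.

\begin{lemma}\label{lem:valid}
There are $\rho$ and $C_1$, depending only on $p$ and $\kappa$, and a matrix $X^0$, such that for all sufficiently small $\varepsilon$ every loss above has these properties.
\begin{itemize}
\item[(i)] The function $h$ is convex with $d$-Lipschitz gradient, and $\nabla h(X)=Z(z,V)$ at the unique maximizer in \eqref{eq:h}.
\item[(ii)] $F(X^0)\le\eta_0$.
\item[(iii)] $F(X)\le3\eta_0$ implies $\|X\|_F^2\le C_1s$.
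\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\|Z(z,V)-Z(\tilde z,\tilde V)\|_F^2=(z-\tilde z)^2+2\|V-\tilde V\|_F^2$. By the duality of strong convexity and smoothness, it suffices to show that $H-(z^2+2\|V\|_F^2)/(2d)$ is convex on $\mathcal C$. Up to a constant, this function equals
\[
\Theta(z,\zeta(y))-\tfrac1d\zeta(y)^2+\big(\tfrac1{d'}-\tfrac1d\big)\|V\|_F^2+\dist(y,\mathcal K)^2+\varepsilon\psi(y),
\]
where
\[
\Theta(z,\zeta)=\big(\tfrac\Lambda2-\tfrac1d\big)(z-\zeta)^2+\tfrac1{2d}(z-2\zeta)^2+e_\alpha(\zeta).
\]
The function $\Theta$ is convex and $C^1$, with bounded gradient on $[0,\bar z]\times[0,a_0]$. In every dimension, $\|\nabla\zeta\|_F\le6a_0/\rho$, and the Hessian of $\zeta$ has operator norm at most $30a_0/\rho^2$. The tangent inequality for $\Theta$ and Taylor's formula for $\zeta$ then show that
\[
\Theta(z,\zeta(y))-\tfrac1d\zeta(y)^2+C\rho^{-2}\|y\|_F^2
\]
is convex on $\mathcal C$, for some $C=C(p,\kappa)$. Fix $\rho$ with $C\rho^{-2}\le\frac12(1/d'-1/d)$. The remaining half of the quadratic term absorbs $\varepsilon\psi$ when $\varepsilon$ is small.

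(ii) We use the identity
\begin{equation}\label{eq:id}
g(t)-zt+\tfrac\Lambda2(z-\zeta)^2=g_\alpha(t)-\zeta t\qquad\text{for }z=\zeta+t/\Lambda .
\end{equation}
Take $t=t_\alpha^+(a_0)$, $z=a_0+t/\Lambda$, $V_1=\theta I_s$ and $y=0$. Since $t<g'(t)=z$, we have $z<a_0/\alpha\le\bar z$. Form $X^0$ from $Z(z,V)$ by replacing the eigenvalue $z$ by $t$, the $s$ eigenvalues $\mu_+(\theta)$ by $t_1^+(\mu_+(\theta))$, and the others by zero. By \eqref{eq:id} and the definition of $R$,
\[
F(X^0)\le G(X^0)-\ip{Z(z,V)}{X^0}+H(z,V)=\varepsilon\psi(0).
\]

(iii) By von Neumann's inequality, $F(X)\ge\sum_i[g(\sigma_i)-z_i\sigma_i]+\min_{\mathcal C}H$, where $\sigma_i=\sigma_i(X)$ and $z_i=\sigma_i(\nabla h(X))$. For $i\le s+1$, the bracket is at least $\sigma_i^2/4-(a'+\theta)^2$. For $i>s+1$, we have $z_i\le b'$, so the bracket is at least $(1-b'/a)g(\sigma_i)\ge(1-b'/a)\sigma_i^2/2$. Since $H\ge-a-s|R(\theta)|$, the claim follows.
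\end{proof}

\subsection{The Ranks of the Critical Points}
\begin{proposition}\label{prop:ranks}
For all sufficiently small $\varepsilon>0$, every critical point $X$ with $F(X)\le3\eta_0$ satisfies
\[
\Rank(X)=s+1\ \text{ if }f=f_w,\qquad\Rank(X)\le s\ \text{ if }f=f_{w,j}.
\]
\end{proposition}
\begin{proof}
Let $(z,V)$ be the maximizer in \eqref{eq:h} at $X$, and abbreviate $\zeta=\zeta(y)$.

\textbf{Step 1: the form of $X$.} By \eqref{eq:crit}, each left singular vector $u_i$ of $X$ is an eigenvector of the square part of $Z(z,V)$, with eigenvalue $g'(\sigma_i)\ge b>b'$. The right singular vector is $u_i$ padded with zeros. So the nonzero singular values of $X$ correspond to distinct members of the list $z,\mu_+(\xi_1),\dots,\mu_+(\xi_s)$. Call them $t,t_1,\dots,t_s$ accordingly, with value zero for an unused member. In particular, $\Rank(X)\le s+1$.

Since $z<a'$, the eigenvalue $z$ is simple whenever it is used, and the eigenvectors for $\mu_+(\xi_i)$ have first coordinate zero. Hence the $(1,1)$ entry of $X$ is $t$. Either $t=0$ or $g'(t)=z$, so $t\le\bar z$ and $0<\zeta+t/\Lambda\le\bar z$. Maximizing over $z$ in \eqref{eq:h} therefore gives
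\begin{equation}\label{eq:z}
z=\zeta+t/\Lambda,\qquad\text{and so}\qquad g_\alpha'(t)=\zeta\ \text{ if }t>0 .
\end{equation}
By \eqref{eq:id},
\begin{equation}\label{eq:energy}
\begin{aligned}
F(X)={}&\big[g_\alpha(t)-\zeta t+e_\alpha(\zeta)\big]+\sum_{i=1}^s\big[g(t_i)-\mu_+(\xi_i)t_i+e_1(\mu_+(\xi_i))\big]\\
&+\sum_{i=1}^s\big[R(\xi_i)-R(\theta)\big]+\dist(y,\mathcal K)^2+\varepsilon\psi(y).
\end{aligned}
\end{equation}
Every term except possibly the first bracket is nonnegative, and the first bracket is nonnegative if $t>0$. If $t_i=0$, the bracket containing $t_i$ is at least $a'-a>3\eta_0$.

\textbf{Step 2: the losses $f_w$.} Here $\zeta=a_0$. If $t=0$, the first bracket is at least $a_0-a>3\eta_0$. So $F(X)\le3\eta_0$ forces all of $t,t_1,\dots,t_s$ to be positive, and $\Rank(X)=s+1$.

\textbf{Step 3: stationarity in $y$.} Now let $f=f_{w,j}$, and suppose that $\Rank(X)=s+1$. Then $t>0$, so every term of \eqref{eq:energy} lies in $[0,3\eta_0]$. By \eqref{eq:R} and \eqref{eq:eta}, all $\xi_i>\theta/2$ and $\dist(y,\mathcal K)<\theta/4$. Thus $\|y\|_2<\theta/2$, and $V_1^\top V_1=V^\top V-y^\top y$ is positive definite.

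Given any $\dot y\in\R^{\ell\times s}$, let $\dot V$ have upper block $-V_1^{-\top}y^\top\dot y$ and lower block $\dot y$. Then $V^\top\dot V=0$. With $V^\dagger=(V^\top V)^{-1}V^\top$, the skew-symmetric matrix $\Omega=\dot VV^\dagger-(\dot VV^\dagger)^\top$ satisfies $\Omega V=\dot V$. The curve $\tau\mapsto\exp(\tau\Omega)V$ is feasible for all real $\tau$ and preserves $\|V\|_F$.

An eigenvector $(0,u',u'')$ with eigenvalue $\mu>b'$ has $u''=Vu'/(\mu-b')$. So the block of $X$ in the position of $V$ has columns in the range of $V$, and the opposite block is its transpose. Hence $\ip{Z(z,V)}X$ has derivative zero along the curve at $\tau=0$. Since $V$ is a maximizer, so does $H$. As $\dot y$ is arbitrary, \eqref{eq:z} gives
\begin{equation}\label{eq:stat}
\big(t_\alpha^+(\zeta)-t\big)\nabla\zeta_j(y)+2\big(y-\Pi_{\mathcal K}y\big)+\varepsilon\nabla\psi_{w,j}(y)=0,
\end{equation}
where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$.

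\textbf{Step 4: a contradiction.} By \eqref{eq:z}, $\zeta\ge b_\alpha$, so $y\ne c_j$. Recall that $\ip{y-\Pi_{\mathcal K}y}{y-x}\ge0$ for every $x\in\mathcal K$.

Suppose first that $t=t_\alpha^+(\zeta)$. If $y\in\operatorname{int}\mathcal K$, then \eqref{eq:stat} says $\nabla\psi_{w,j}(y)=0$, which forces $y=c_j$. If $y\notin\operatorname{int}\mathcal K$, then $\nabla\psi_{w,j}(y)=2y\ne0$, and the left side of \eqref{eq:stat} has positive inner product with $y$. Both cases are impossible.

Suppose next that $t=t_\alpha^-(\zeta)$, so that $\beta_\alpha(\zeta)\le3\eta_0$. Take the inner product of \eqref{eq:stat} with $y-c_j$. The first two terms contribute nonnegative amounts, so \eqref{eq:radial} excludes $\|y-c_j\|_F\le\rho_0$. Thus $y$ lies in
\[
\mathcal A_j=\{x\mid\|x-c_j\|_F\ge\rho_0,\ \beta_\alpha(\zeta_j(x))\le3\eta_0\}.
\]
This set does not depend on $\varepsilon$. By \eqref{eq:eta}, it is a compact subset of the open ball of radius $\rho$ about $c_j$. On it, $\zeta_j>b_\alpha$, so the continuous function
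\[
\big(t_\alpha^+(\zeta_j(x))-t_\alpha^-(\zeta_j(x))\big)\ip{\nabla\zeta_j(x)}{x-c_j}
\]
has a positive lower bound. For small $\varepsilon$, this bound exceeds $\varepsilon|\ip{\nabla\psi_{w,j}(x)}{x-c_j}|$ throughout $\mathcal A_j$, which contradicts \eqref{eq:stat}.
\end{proof}

\subsection{Smoothing and Indistinguishability}
Let $f^\delta$ be the convolution of $f$ with a smooth, even probability density supported in the ball of radius $\delta$, and let $F^\delta$ be the corresponding objective. Then $f^\delta\in C^\infty$ and
\[
\kappa^{-1}I\preceq\nabla^2f^\delta\preceq I,\qquad|f^\delta-f|\le\delta^2/2,\qquad\|\nabla f^\delta-\nabla f\|_F\le\delta .
\]
Let $\pi(X)$ be the $y$-block of the maximizer in \eqref{eq:h} for $\zeta\equiv a_0$ and $\varepsilon=0$. Let $U_j$ be the open ball of radius $2\rho$ about $c_j$. These balls are disjoint. Write $w|i$ for the prefix of $w$ of length $i$.

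\begin{lemma}\label{lem:local}
One can choose $\varepsilon,\delta>0$ so that the following hold for all $w$ of length $N$, all $i\le N$ and all $j$.
\begin{itemize}
\item[(i)] The set $\{F^\delta\le F^\delta(X^0)+\eta_0\}$ lies in $\{\|X\|_F^2\le C_1s\}$. The critical points in it have rank $s+1$ for $f_w^\delta$, and rank at most $s$ for $f_{w,j}^\delta$.
\item[(ii)] If $\pi(X)\notin\mathcal B_{w|i}$, then $f_{w|i}^\delta$ and $f_w^\delta$ agree near $X$.
\item[(iii)] If $\pi(X)\notin O_{w,j}\cup U_j$, then $f_w^\delta$ and $f_{w,j}^\delta$ agree near $X$.
\end{itemize}
\end{lemma}
\begin{proof}
We choose $\varepsilon$ first and then $\delta$. There are finitely many losses, so one choice serves for all of them.

(i) If $\delta^2\le\eta_0$, the level set lies in the compact set $\{F\le3\eta_0\}$, and Lemma \ref{lem:valid}(iii) applies. Suppose that it contains critical points $X_\delta$ of a fixed excluded rank along a sequence $\delta\to0$. By \eqref{eq:crit}, the numbers $g'(\sigma_i(X_\delta))$ are bounded for the nonzero singular values. Those singular values therefore stay away from zero. A limit point has the same rank and satisfies \eqref{eq:crit} for $f$, contrary to Proposition \ref{prop:ranks}.

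(ii)--(iii) In each statement, the two functions $H$ agree unless $y$ lies in a certain compact subset $\mathcal S$ of the indicated open set. The distance from $\mathcal S$ to the complement of that open set is at least some $\delta_0>0$, independent of $\varepsilon$ and $\delta$.

The first loss of each pair has $\zeta\equiv a_0$. By strong concavity, its maximizer in \eqref{eq:h} is within $C'\varepsilon$ of the maximizer for $\varepsilon=0$, with $C'$ independent of $X$ and $\varepsilon$. The map $\pi$ is $1$-Lipschitz. So if $C'\varepsilon+2\delta<\delta_0$ and $\|X'-X\|_F\le2\delta$, the maximizer for the first loss at $X'$ has $y\notin\mathcal S$. It is then a local maximizer for the second loss, and by concavity a global one. The two losses thus agree within distance $2\delta$ of $X$, and their convolutions agree within distance $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
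We may assume $C_1\ge8$. Take $s=\lfloor r/C_1\rfloor$. For large $r\le m$, we have $\ell\ge m/2\ge s$. Consider an algorithm that succeeds with $N$ calls, and carry out the construction for this $N$. By Lemma \ref{lem:local}(i), the pairs $(f_w^\delta,X^0)$ and $(f_{w,j}^\delta,X^0)$ are $(\kappa,r,\eta)$-instances. The answer $s+1$ is the only admissible rank for the first, and it is not admissible for the second.

Draw $w\in\{1,\dots,J\}^N$ and $j\in\{1,\dots,J\}$ independently and uniformly. Run the algorithm on both instances with the same random seed. The outputs must differ with probability at least $1/3$.

Now fix the seed. Consider an auxiliary run in which the $i$th query $X_i$ is answered using $f_{w|i}^\delta$. The query $X_i$ depends only on the first $i-1$ letters of $w$. Given these letters, the $J$ possible balls $\mathcal B_{w|i}$ are disjoint, so $\pi(X_i)\in\mathcal B_{w|i}$ has probability at most $1/J$. With probability at least $1-N/J$, this occurs for no $i$. In that event, Lemma \ref{lem:local}(ii) shows that the auxiliary run is the true run on $f_w^\delta$. Moreover, no $\pi(X_i)$ lies in $\mathcal B_w$.

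A point outside $\mathcal B_w$ lies in at most one $O_{w,j}$ and at most one $U_j$. By Lemma \ref{lem:local}(iii), the run on $f_{w,j}^\delta$ is then identical for all but at most $2N$ values of $j$. So the outputs differ with probability at most $3N/J$, and $N\ge J/9$.

For $r\ge r_0(p,\kappa)$, we have $\theta\sqrt s/(224\rho)\ge r^{1/4}$ and $\ell s\ge rm/(4C_1)$. By \eqref{eq:J}, $J/9\ge r^{crm}$ for some $c=c(p,\kappa)>0$.
\end{proof}

\begin{corollary}\label{cor}
Let $\kappa>\kappa_*(p)$ and $r_0\le r\le m\le n$. Consider a deterministic method that makes one oracle call per iteration and whose cluster points are critical, with objective value at most $F(X^0)+\eta_0$. For every $k<r^{crm}$, there is a $(\kappa,r,\eta_0)$-instance on which $\Rank(X^k)$ differs from the rank of every cluster point.
\end{corollary}
\begin{proof}
Otherwise, returning $\Rank(X^k)$ would contradict Theorem \ref{thm:lower}.
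\end{proof}

By \cite[Lemma 3.1 and Theorem 3.7]{WWY}, the cluster points of EIRNRI are critical and have objective value at most $F(X^0)+\lambda\sum_i(\epsilon_i^0)^p$, where $\epsilon^0$ is the initial smoothing vector. Corollary \ref{cor} therefore covers that method when $\lambda\sum_i(\epsilon_i^0)^p\le\eta_0$. It also covers every change to its extrapolation, step size or smoothing rule that keeps these two guarantees.

\section{Conclusion}
For smooth strongly convex losses with a bounded initial level set, finite rank identification can always be strengthened to a uniform bound on the number of oracle calls. A bound independent of the matrix size exists for every $r$ exactly when $\kappa\le\kappa_*(p)$. Above this threshold, for large $r\le m$ and small slack, the optimal bound is $r^{\Theta(rm)}$. In that regime, a rule for switching to a fixed-rank solver that is valid on the whole class needs exponentially many calls in the worst case.

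The lower bound concerns exact critical points of nonquadratic losses in the oracle model. The hard objectives are nearly flat on a large set, so the bound does not restrict the cost of approximate stationarity. Nor does it apply to explicitly given least-squares problems such as matrix completion. The optimal dependence on $r$ for $3/(3-\gamma)\le\kappa\le\kappa_*(p)$ remains open.

\end{document}
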